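# Minimax Regret of Expert-Supervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-Supervised Reinforcement Learning (ESRL) learns a policy from logged data and leaves the expert's action only where a posterior test allows it. Sonabend-W et al. state a Bayesian regret bound of order $\tau S\sqrt{AT\log(SAT)}$ for $S$ states, $A$ actions, horizon $\tau$ and $T$ episodes. We determine the exact leading order. There are three contributions: 1) for every prior and risk level, the regret is $O(\tau\sqrt{CSAT\log(A)/\epsilon})$ plus a term logarithmic in $T$, where $\epsilon$ is the expert's noise level and $C$ measures coverage; 2) no algorithm improves this leading term by more than a constant, so the factor $\sqrt{C/\epsilon}$, which the earlier statement omits, is necessary; and 3) the gain of $\sqrt S$ is due to the test. If the permitted deviations are chosen from the data by an arbitrary rule, regret of order $\tau S\sqrt{AT}$ can be unavoidable.

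## 1 Introduction

A policy learned from clinical records should depart from the standard of care only when the records justify it. ESRL, proposed by Sonabend-W, Lu, Celi, Cai and Szolovits [1], makes this decision at every state and time with a Bayesian hypothesis test at level $\alpha$. It is compared with an oracle that knows the true Markov decision process (MDP) but must also respect the tests. Theorem 3.4 of [1] bounds the expected regret by $O(\tau S\sqrt{AT\log(SAT)})$, whatever the behavior policy.

That statement needs a correction. Its proof sums confidence widths by an online argument [2], in which the policy under evaluation also generates the data. Offline this is not so, and we show that the bound fails for every algorithm unless a coverage factor is added. Once the factor is added, we remove a further $\sqrt S$, replace $\log(SAT)$ by $\log A$, and prove a matching lower bound.

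The difficulty is that the tests are computed from the data. The usual way to save $\sqrt S$ is to apply concentration to the optimal value function, which is fixed once the model is fixed. The value function of the ESRL oracle is not fixed. It depends on up to $S\tau$ test outcomes, and these could line it up with the estimation error.

A medical example shows why this does not happen. Suppose the test keeps the physician's treatment at a well-documented state. Then that treatment is competitive in some model that fits the records. All such models nearly agree about the state, so overruling the physician would have gained little. The test outcomes may change from one data set to the next, but the oracle's value function hardly does. We turn this observation into a reference function that depends only on the model.

**Posterior Sampling.** Online bounds for posterior sampling go back to [2], and were sharpened for independent Dirichlet priors in [3]. The closest analysis to ours is that of Goo and Hong [4], who obtain the minimax online rate, up to logarithms, for arbitrary priors on time-inhomogeneous MDPs. We borrow their device of inserting the empirical kernel between the sampled and true models, along with the variance argument of [5]. Their proof pairs each model with its own optimal value function and does not allow data-dependent restrictions. Offline, Uehara and Sun [6] give Bayesian bounds under partial coverage, with a tabular rate that is linear in $S$.

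**Coverage in Offline RL.** Under single-policy concentrability $C^*$ [7], pessimistic algorithms attain $\tilde O(\tau^{3/2}\sqrt{SC^*T})$ in our normalization, which is minimax for time-inhomogeneous MDPs [8]. In our setting $C^*\le CA/\epsilon$. For time-homogeneous MDPs, [9, 10] obtain the optimal horizon dependence, up to logarithms, in terms of the smallest visitation probability. None of these results requires the learner to respect restrictions computed from the same data. Our coverage coefficients are of the kind used for approximate policy iteration [11, 12].

**Data-Dependent Restrictions.** Safe policy improvement methods [13, 14] restrict deviations according to visit counts and bound the loss against the baseline. They do not give the minimax regret against a test-defined oracle. Elder [15] showed that priors built from error-correcting codes can leave unusually large posterior uncertainty in one data-dependent direction. Section 4 uses this idea, with random codes, to show that the test cannot be replaced by an arbitrary rule.

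## 2 Problem Set-up

We use the model of [1]. An MDP $M$ has $S$ states, $A\ge2$ actions, horizon $\tau$, initial law $P_0$, transitions $P^M$, and rewards in $[0,1]$ with means $\bar R^M$. Rewards and transitions do not depend on the step. The true model $M^*$ is drawn from an arbitrary prior $f$. We write $V^M_{\mu,t}$ and $Q^M_{\mu,t}$ for the values of a policy $\mu$, and $\lesssim$ for inequality up to a universal constant.

The behavior policy plays the expert's action $\pi^0(s,t)$ with probability $1-\epsilon$, and a uniform action otherwise. Each action therefore has probability at least $1/\kappa$, where
$$\kappa=A/\epsilon .$$
The data $D_T$ consist of $T$ independent episodes. We let each episode record $s_{\tau+1}$. If it does not, one keeps separate counts for step $\tau$, where only rewards matter, and only the constants change.

Let $M_1,\dots,M_K$ be independent draws from $f(\cdot|D_T)$. A *supervision* $\mathcal G$ declares each pair $(s,t)$ either *open*, with $\mathcal G(s,t)=\mathcal A$, or *closed*, with $\mathcal G(s,t)=\{\pi(s,t)\}$. It may depend on the data, the draws and independent randomness. The fallback action $\pi(s,t)$ is $\pi^0(s,t)$, although our upper bounds also allow any estimate of it. For each model $M$, set $V^M_{\tau+1}=0$ and
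$$Q^M_t(s,a)=\bar R^M(s,a)+\sum_{s'}P^M_a(s'|s)V^M_{t+1}(s'),\qquad V^M_t(s)=\max_{a\in\mathcal G(s,t)}Q^M_t(s,a).$$
Let $\mu^M$ be the maximizing policy, with a fixed rule for ties. The *oracle* is $\mu^{M^*}$, and a learned policy $\hat\mu$ has
$$\mathrm{Regret}(T)=T\sum_sP_0(s)\big(V^{M^*}_1(s)-V^{M^*}_{\hat\mu,1}(s)\big).$$

## 3 Regret of Expert-Supervised Reinforcement Learning

**The Tests.** ESRL builds $\mathcal G$ backwards from $t=\tau$. Two tests appear in [1].

* The *sampled test* is the one in their Algorithm 1. Half of the draws vote for a greedy action $\hat a$. The pair $(s,t)$ is open if fewer than a fraction $\alpha$ of the other half satisfy $Q^{M_k}_t(s,\hat a)\le Q^{M_k}_t(s,\pi(s,t))$. A strict inequality may be used instead.
* The *exact test* defines their oracle $\mu^{\alpha*}$. The pair is open if $\mathbb P^*(H_0|s,t,D_T)<\alpha$, where $\mathbb P^*(H_0|s,t,D_T)$ is the posterior probability that $\pi(s,t)$ maximizes $Q^M_t(s,\cdot)$.

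These tests differ when $A\ge3$. Suppose the expert's action is worth $1/2$, and two unobserved actions are worth $(1,0)$ or $(0,1)$ with equal probability. The exact null probability is then $0$, while the sampled statistic tends to $1/2$. We treat both tests, each with its own oracle.

The output of ESRL is $\hat\mu=\mu^{M_k}$ for an index $k$ selected by voting. We allow any rule for selecting $k$.

**Coverage.** Let $b^M_t$ be the law of $s_t$ in $M$ under the behavior policy. For $t\le u$, let $d^{M,\nu}_{t,u}$ be the law of $s_u$ when $s_t\sim b^M_t$ and policy $\nu$ acts from step $t$ on. Given $1\le C\le\bar C$, we say that $\nu$ is *covered in* $M$ if
$$d^{M,\nu}_{1,u}\le C\,b^M_u\qquad\text{and}\qquad d^{M,\nu}_{t,u}\le\bar C\,b^M_u\qquad\text{for all }t\le u\le\tau .$$
Throughout, $C$ and $\bar C$ are constants for which the oracle is almost surely covered in $M^*$. They always exist when $\epsilon>0$, since $C=\bar C=\kappa^{\tau-1}$ is valid.

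**Theorem 3.1 (Regret Bound).** *Let $\epsilon,\alpha\in(0,1]$ and $K\ge2$. Set $L=\log(18S^2A\tau KT)$ for the sampled test, and add $\log(1/\alpha)$ to $L$ for the exact test. For every prior, ESRL with either test satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\tau\sqrt{C\kappa T\,(S\log A+\log K)}+B,\qquad B=C\bar C\kappa^{3/2}\tau^3S^2\sqrt{S+\tau^2}\;L .$$

For $K\le A^S$ the leading term is $\tau\sqrt{CSAT\log(A)/\epsilon}$. It involves neither $\alpha$, $\bar C$ nor $\log T$. The theorem does not need Assumption 3.3 of [1], which keeps the null probabilities away from $\alpha$, and it does not need $K$ to grow with $T$. For $\alpha=0$ every pair is closed and the regret is zero.

The exact test can be implemented with $K'$ further draws, by replacing $\mathbb P^*$ with an empirical frequency. If the exact and empirical backward passes disagree, they use the same $Q$ functions at the latest step where they do so. By Hoeffding's inequality, the regret against the exact oracle therefore increases by at most
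$$\tau T\sum_{s,t}\mathbb E\exp\{-2K'(\mathbb P^*(H_0|s,t,D_T)-\alpha)^2\}.$$
Under Assumption 3.3 of [1], this vanishes as $K'\to\infty$. If all the gaps are at least $\Delta$, then $K'\ge\Delta^{-2}\log(S\tau T)$ makes it at most $\tau$.

The proof also gives a guarantee against benchmarks that ignore the tests.

**Corollary 3.2.** *Let $\nu$ be any policy, possibly depending on $M^*$ and $D_T$, with $d^{M^*,\nu}_{1,u}\le C_\nu b^{M^*}_u$ almost surely for all $u$. With $\nu$ in place of the oracle, Theorem 3.1 holds after adding $\kappa\tau^{5/2}S\sqrt{C_\nu\bar C(S+\tau^2)TL}$ to the bound.*

Thus, for every $\alpha>0$ and $K\ge2$, the sampled test has regret $\tilde O(\sqrt T)$ against the exact oracle and against the unrestricted optimal policy. We do not claim that the coefficient of this extra term is sharp. The leading term of Theorem 3.1 is sharp, as the next result shows.

**Theorem 3.3 (Lower Bound).** *Let $A\ge3$, $\epsilon\in(0,1]$ and $C_0\ge4$. Put $\ell=\lceil\log_\kappa(C_0/4)\rceil$ and suppose $S,\tau\ge2\ell+4$. For every $T$ there is a prior with the following property. For either test, every $\alpha\in(0,1]$ and every $K\ge2$, one may take $C=\bar C=C_0$, and every learner has*
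$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\tau\min\big\{T,\sqrt{C_0\kappa ST\log A}\big\}.$$
*For $\epsilon=0$ there is a single prior under which every learner has regret $\gtrsim\tau T$ for all $T$.*

In this range of parameters, the two theorems identify the minimax regret up to a universal constant once $T\gtrsim C\bar C^2\kappa^2\tau^4S^3(S+\tau^2)L^2$.

Theorem 3.3 also shows that the coverage-free bound of [1] is false as stated. It fails at $\epsilon=0$. It also fails for each fixed $\epsilon>0$: with $C_0=4\kappa^\ell$, $S=\tau=2\ell+4$ and $T=\lceil\kappa^\ell\rceil$, the regret is of order $\tau T$ although $T$ is exponential in $S$.

## 4 Supervision Without a Test

One might expect Theorem 3.1 to hold for any data-dependent choice of open pairs. It does not. For arbitrary supervision, the linear dependence on $S$ in [1] is the correct one.

**Theorem 4.1.**

*(a) Let $\epsilon>0$ and $L=\log(18S^2A\tau KT)$. For every prior and every supervision, $\hat\mu=\mu^{M_k}$ satisfies*
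$$\mathbb E[\mathrm{Regret}(T)]\lesssim\tau S\sqrt{C\kappa TL}+C\kappa S\tau^3L .$$

*(b) Let $m$ be sufficiently large, and let $S=4m+4$, $A=2m$, $\tau\ge2m+4$ and $\epsilon=1$. For all sufficiently large $T$ there are a prior and a supervision, computed from $D_T$ alone, with the following properties. Every policy is covered with $C=\bar C=6$, and every learner that respects the supervision has*
$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\tau S\sqrt{AT}.$$

Under the prior in (b), supervision by either ESRL test gives regret $O(\tau\sqrt{SAT\log A})$ for large $T$. Hence no argument that treats the test outcomes as arbitrary functions of the data can prove Theorem 3.1.

## 5 Conclusion

The minimax Bayesian regret against the ESRL oracle has leading order $\tau\sqrt{CSAT\log(A)/\epsilon}$, and ESRL attains it for every prior and risk level. The reason is that the test closes a decision only when doing so costs little, which makes the oracle's value function stable. Two questions remain open. Our burn-in is a polynomial that we do not expect to be optimal, and the exact price of testing relative to the unrestricted optimum is unknown.

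## Broader Impact

A strict significance level does not compensate for records with little variation in treatment. Users of ESRL should assess coverage before relying on a regret guarantee. Our guarantees also presume a correctly specified prior.

# Supplementary Material

## A Supporting Lemmas

For $x=(s,a)$ and a function $h$ on states, let $P^M_xh$ and $\mathbb V^M_x(h)$ be the mean and variance of $h$ at the next state. Put $J^M_xh=\bar R^M(x)+P^M_xh$. Hats denote empirical versions, pooled over steps. Functions indexed by step $\tau+1$ are zero. Write
$$b^M(s)=\sum_tb^M_t(s),\qquad\|h\|^2_{M,t}=\sum_sb^M_t(s)h(s)^2 .$$

The *residual* of a policy $\mu$ in $M$ and its total size are
$$g^{M,\mu}_t(s)=\max_{a\in\mathcal A}Q^M_{\mu,t}(s,a)-V^M_{\mu,t}(s),\qquad\rho^M(\mu)=\sum_t\|g^{M,\mu}_t\|_{M,t}.$$
Telescoping the Bellman equations gives the simulation and performance difference relations (see [2, 11]):
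$$V^M_{\mu,t}(s)-V^{M'}_{\mu,t}(s)=\mathbb E_{M,\mu}\Big[\sum_{u\ge t}(J^M_{x_u}-J^{M'}_{x_u})V^{M'}_{\mu,u+1}\,\Big|\,s_t=s\Big],\tag{1}$$
$$V^M_{\nu,t}(s)-V^M_{\mu,t}(s)\le\mathbb E_{M,\nu}\Big[\sum_{u\ge t}g^{M,\mu}_u(s_u)\,\Big|\,s_t=s\Big].\tag{2}$$
If $\nu$ is covered in $M$, the inequalities of Minkowski and Jensen give
$$\Big\|\mathbb E_{M,\nu}\Big[\sum_{u\ge t}h_u(s_u)\,\Big|\,s_t=\cdot\Big]\Big\|_{M,t}\le\sqrt{\bar C}\sum_u\|h_u\|_{M,u}.\tag{3}$$

**Lemma A.1.** *Almost surely, $\mu^M$ is covered in $M$ for $M=M_1,\dots,M_K$ and for $f(\cdot|D_T)$-almost every $M$.*

We now define the reference function. Among the deterministic policies covered in $M$, take the first one that minimizes $\rho^M$, and let $W^M_t$ be its value function in $M$. Set $W^M=0$ if no policy is covered. The function $W^M$ depends on $M$ but not on the data or the supervision.

**Lemma A.2.** *If a deterministic policy $\mu$ is covered in $M$, then $\|V^M_{\mu,t}-W^M_t\|_{M,t}\le2\sqrt{\bar C}\,\rho^M(\mu)$ for all $t$.*

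Let $N_t(s)$ count the visits to $s$ at step $t$, and let $N(s,a)$ count the visits to $(s,a)$ at all steps. Put
$$n^M(s)=\frac{Tb^M(s)}{2\kappa},\qquad\lambda^M_t(s)=\frac{Tb^M_t(s)+L}{Tb^M(s)+\tau L},$$
$$\sigma^M_t(x)^2=1+2\mathbb V^M_x(W^M_{t+1}),\qquad z^M_t(s)=n^M(s)\max_a\frac{\big((\hat J_{s,a}-J^M_{s,a})W^M_{t+1}\big)^2}{\sigma^M_t(s,a)^2}.$$
We call $M$ *regular* for $D_T$ if the following conditions hold. The first is required for all $s,t$. The others are required for all $a,s',t$ whenever $n:=n^M(s)\ge4\tau^2L$.

* **(R1)** $\frac14\le\frac{N_t(s)+L}{Tb^M_t(s)+L}\le4$.
* **(R2)** $N(s,a)\ge n$.
* **(R3)** $|\hat R-\bar R^M|(s,a)\le2\sqrt{L/n}$ and $|\hat P_a-P^M_a|(s'|s)\le\sqrt{2P^M_a(s'|s)L/n}+L/n$.
* **(R4)** $z^M_t(s)\le3L$.

Finally, define
$$Z^M=\sum_{s:\,n^M(s)\ge4\tau^2L}\ \sum_t\lambda^M_t(s)z^M_t(s).$$
Since $\sum_t\lambda^M_t(s)=1$, a regular model has $Z^M\le3SL$.

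**Lemma A.3.** *If $D_T$ is generated by a fixed model $M$, then*
$$\mathbb P(M\text{ is not regular})\le9S^2A\tau e^{-L},\qquad\mathbb E\big[I(M\text{ is regular})\,e^{Z^M/4}\big]\le(5A)^S .$$

## B Proofs of the Results in the Main Text

### B.1 Theorem 3.1, Corollary 3.2 and Theorem 4.1(a)

Write $M_0=M^*$. Call $M$ *admissible* if it is regular and $\mu^M$ is covered in $M$. Let $\Omega$ be the event that $M_0,\dots,M_K$ are all admissible. For the exact test, we also require on $\Omega$ that the inadmissible models have posterior mass less than $\alpha$.

Each pair $(M_k,D_T)$ has the law of $(M^*,D_T)$. Lemmas A.1 and A.3, with Markov's inequality for the posterior mass, therefore give $\mathbb P(\Omega^c)\le2/T$. So $\Omega^c$ contributes at most $2\tau$ to the expected regret. Jensen's inequality and Lemma A.3 also give
$$\mathbb E\Big[I(\Omega)\max_{0\le k\le K}Z^{M_k}\Big]\le4\log\big(1+(K+1)(5A)^S\big)\lesssim S\log A+\log K .\tag{4}$$
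From here on we argue pathwise on $\Omega$.

**Consequences of regularity.** Define the following quantities, which depend only on the data:
$$w_t(s)=N_t(s)+L,\qquad n(s)=\frac1{16\kappa}\sum_tw_t(s),\qquad\mathcal F=\{s:n(s)\ge4\tau^2L\},\qquad\|h\|_t^2=\frac1T\sum_sw_t(s)h(s)^2 .$$
Let $M$ be regular and $|h|\le\tau$. By (R1),
$$Tb^M(s)\le64\kappa n(s),\qquad\tfrac14\|h\|^2_{M,t}\le\|h\|^2_t\le4\|h\|^2_{M,t}+4S\tau^2L/T .\tag{5}$$
For $s\in\mathcal F$, (R1) also gives $Tb^M(s)\ge4\kappa n(s)-\tau L\ge2\kappa n(s)$. Hence $n^M(s)\ge n(s)$, and (R2)–(R4) apply at $s$.

Let $M$ and $\tilde M$ be regular, and let $x=(s,a)$ with $s\in\mathcal F$. Coordinatewise, (R3) gives $\hat P_x\le2P^M_x+2L/n(s)$ and $P^{\tilde M}_x\le2\hat P_x+4L/n(s)$. Thus $P^{\tilde M}_x\le4P^M_x+8L/n(s)$. Centering $h$ at $P^M_xh$ and using (R3) and the Cauchy–Schwarz inequality, we obtain
$$|(\hat P_x-P^{\tilde M}_x)h|\lesssim\sqrt{\frac{SL\,\mathbb V^M_x(h)}{n(s)}}+\frac{\tau SL}{n(s)},\qquad\mathbb V^{\tilde M}_x(h)\lesssim\mathbb V^M_x(h)+\frac{\tau^2SL}{n(s)}.\tag{6}$$

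Consequently, for a large enough universal constant $c$, every $x=(s,a)$ and every $0\le h\le\tau-1$,
$$|(J^M_x-J^{\tilde M}_x)h|\le\beta(s):=c\,\tau\sqrt{(S+\tau^2)L/n(s)}.\tag{7}$$
Indeed, if $s\notin\mathcal F$ or $n(s)<SL$, then $\beta(s)\ge\tau$. Otherwise (7) follows from (6) and (R3). By (5),
$$\sum_t\|\beta\|^2_{M,t}\lesssim\gamma^2:=\kappa\tau^2S(S+\tau^2)L/T .\tag{8}$$

The next lemma is the only place where the test is used.

**Lemma B.1 (Stability).** *Let $\mathcal G$ come from either test, and put $\eta^2=\bar C^2\kappa S\tau^3\gamma^2$. On $\Omega$, let $M$ and $M'$ be admissible. Then $\rho^M(\mu^M)\lesssim\eta/\sqrt{\bar C}$. Moreover, for every $t$, any two of the functions*
$$V^M_t,\qquad V^{M'}_t,\qquad V^{M'}_{\mu^M,t},\qquad W^M_t,\qquad W^{M'}_t$$
*are within $O(\eta)$ of each other in the norm $\|\cdot\|_t$.*

*Proof.* We first show that all admissible models nearly agree. Let
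$$F^M_t(s)=\min\Big\{\tau,\ \mathbb E_{M,\mu^M}\Big[\sum_{u\ge t}\beta(s_u)\,\Big|\,s_t=s\Big]\Big\},\qquad e_t(s)=\sup_{M\text{ admissible}}F^M_t(s).$$
By (3), (8) and (5), $\|F^M_t\|^2_t\lesssim\bar C\tau\gamma^2$ for every admissible $M$. Each of the $S$ summands of $\|e_t\|_t^2$ obeys the same bound, so
$$\|e_t\|^2_t\lesssim S\bar C\tau\gamma^2\le\eta^2 .$$
By (1) and (7), $|V^M_t-V^{M'}_{\mu^M,t}|\le e_t$. Since $\mu^M$ respects $\mathcal G$, we have $V^{M'}_t\ge V^{M'}_{\mu^M,t}\ge V^M_t-e_t$. By symmetry, $|V^M_t-V^{M'}_t|\le e_t$.

Now fix an admissible $M$. For every admissible $M'$,
$$\max_a|Q^M_t-Q^{M'}_t|(s,a)\le q_t(s):=\beta(s)+\max_aP^M_{s,a}e_{t+1}.$$
Every action has behavior probability at least $1/\kappa$, so
$$\sum_sb^M_t(s)\max_a(P^M_{s,a}e_{t+1})^2\le\sum_{s,a}b^M_t(s)P^M_{s,a}e_{t+1}^2\le\kappa\|e_{t+1}\|^2_{M,t+1}.$$
It follows that $\|q_t\|^2_{M,t}\lesssim\kappa S\bar C\tau\gamma^2$.

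We next bound the residual of $\mu^M$. It vanishes at open pairs. At a closed pair $(s,t)$ there are admissible models $M',M''$ and an action $\hat a$ such that
$$\hat a\text{ maximizes }Q^{M'}_t(s,\cdot),\qquad Q^{M''}_t(s,\hat a)\le Q^{M''}_t(s,\pi(s,t)).$$
For the sampled test, take $M'$ to be a draw that voted for $\hat a$, and $M''$ a draw that supported the null. The latter exists because $\alpha>0$. For the exact test, the null has posterior mass at least $\alpha$ and so contains an admissible model. Take it as both $M'$ and $M''$, with $\hat a=\pi(s,t)$.

Suppressing $s$ and $t$, we get
$$\max_aQ^M(a)\le Q^{M'}(\hat a)+q\le Q^{M''}(\hat a)+3q\le Q^{M''}(\pi)+3q\le Q^M(\pi)+4q .$$
Hence $\rho^M(\mu^M)\le4\sum_t\|q_t\|_{M,t}\lesssim\eta/\sqrt{\bar C}$. Lemma A.2 and (5) give $\|V^M_t-W^M_t\|_t\lesssim\eta$. The same holds for $M'$, and the triangle inequality finishes the proof. ∎

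**Reduction to one-step errors.** For admissible $M$ and $M'$, put $U_t=V^{M'}_{\mu^M,t}$ and $d_t=d^{M,\mu^M}_{1,t}$. In the sums below, $x$ stands for $(s,\mu^M(s,t))$. Define
$$\mathcal E(M,M')=\sum_{t,s}d_t(s)\,|(J^M_x-J^{M'}_x)U_{t+1}| .$$
For the selected index $k$, write
$$V^{M^*}_1-V^{M^*}_{\mu^{M_k},1}=\big(V^{M^*}_1-V^{M_k}_{\mu^{M^*},1}\big)+\big(V^{M_k}_{\mu^{M^*},1}-V^{M_k}_1\big)+\big(V^{M_k}_1-V^{M^*}_{\mu^{M_k},1}\big).$$
The middle term is nonpositive because the oracle respects $\mathcal G$. Applying (1) to the other two terms gives
$$\mathrm{Regret}(T)\le T\big(\mathcal E(M^*,M_k)+\mathcal E(M_k,M^*)\big).\tag{9}$$

Write $\langle\varphi\rangle=\sum_t\sum_{s\in\mathcal F}d_t(s)\varphi_t(s)$ and $\theta=C\kappa S^2L/T$. We may assume $\theta\le1$, since otherwise both claimed bounds exceed $\tau T$. Coverage and (5) give
$$\langle SL/n\rangle\lesssim\theta,\qquad\tau\sum_t\sum_{s\notin\mathcal F}d_t(s)\lesssim r:=C\kappa S\tau^3L/T .\tag{10}$$
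So the states outside $\mathcal F$ contribute $O(r)$ to $\mathcal E$.

We need two variance bounds. Both use $d_{t+1}=\sum_sd_t(s)P^M_x$. For $|h_t|\le\tau$,
$$\langle\mathbb V^M_x(h_{t+1})\rangle\le\sum_{t,s}d_t(s)h_t(s)^2\le4C\sum_t\|h_t\|^2_t,\tag{11}$$
$$\langle\mathbb V^M_x(h_{t+1})\rangle\le\sum_{t,s}d_t(s)\big(h_t(s)^2-(P^M_xh_{t+1})^2\big)\le2\tau\sum_{t,s}d_t(s)|h_t(s)-P^M_xh_{t+1}| .\tag{12}$$

*Proof of Theorem 3.1.* On $\mathcal F$ we have $J^M_x-J^{M'}_x=(\hat J_x-J^{M'}_x)-(\hat J_x-J^M_x)$. For $\tilde M\in\{M,M'\}$, decompose
$$(\hat J_x-J^{\tilde M}_x)U_{t+1}=(\hat J_x-J^{\tilde M}_x)W^{\tilde M}_{t+1}+(\hat P_x-P^{\tilde M}_x)(U_{t+1}-W^{\tilde M}_{t+1}).\tag{13}$$

Consider the second term first. By (6), Cauchy–Schwarz, (10), (11) and Lemma B.1, it contributes at most a constant times
$$\sqrt{\theta\,C\tau\eta^2}+\tau\theta\le2B/T .$$
Here we used the identity $\theta C\tau\eta^2=(B/T)^2$.

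The first term of (13) is at most $\sigma^{\tilde M}_t(x)\sqrt{z^{\tilde M}_t(s)/n(s)}$ in absolute value. By (R1) for both models,
$$\frac{d_t(s)}{n(s)}\le\frac{64C\kappa}{T}\cdot\frac{w_t(s)}{\sum_uw_u(s)}\lesssim\frac{C\kappa}{T}\lambda^{\tilde M}_t(s).$$
Therefore $\langle z^{\tilde M}/n\rangle\lesssim C\kappa Z^{\tilde M}/T$, and this last quantity is at most $3\theta$.

Inequality (12) with $h=V^M$ gives $\langle\mathbb V^M_x(V^M_{t+1})\rangle\le2\tau^2$. Combining this with (6), (10), (11) and Lemma B.1,
$$\langle(\sigma^{\tilde M})^2\rangle\lesssim\tau+\langle\mathbb V^M_x(V^M_{t+1})\rangle+\langle\mathbb V^M_x(W^{\tilde M}_{t+1}-V^M_{t+1})\rangle+\tau^2\theta\lesssim\tau^2+C\tau\eta^2 .$$
By Cauchy–Schwarz, the first term of (13) contributes $O\big(\tau\sqrt{C\kappa Z^{\tilde M}/T}+B/T\big)$. Since $r\le B/T$, we conclude that
$$\mathcal E(M,M')\lesssim\tau\sqrt{C\kappa\max\{Z^M,Z^{M'}\}/T}+B/T .$$
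Insert this in (9), take expectations, and apply Jensen's inequality and (4). ∎

*Proof of Corollary 3.2.* On $\Omega$, apply (2) in $M^*$ with $\mu=\mu^{M^*}$. By Cauchy–Schwarz and Lemma B.1,
$$\sum_sP_0(s)\big(V^{M^*}_{\nu,1}-V^{M^*}_1\big)(s)\le\sqrt{C_\nu}\,\rho^{M^*}(\mu^{M^*})\lesssim\sqrt{C_\nu/\bar C}\;\eta .$$
Multiplying by $T$ gives the additional term. ∎

*Proof of Theorem 4.1(a).* We have $U_t(s)-P^M_xU_{t+1}=\bar R^M(x)+(J^{M'}_x-J^M_x)U_{t+1}$. So (12) gives $\langle\mathbb V^M_x(U_{t+1})\rangle\le2\tau(\tau+\mathcal E)$. Apply (6) directly with $h=U_{t+1}$, and (R3) to the rewards. Together with (10), this yields
$$\mathcal E\lesssim\sqrt{\tau\theta}+\sqrt{\theta\tau(\tau+\mathcal E)}+\tau\theta+r .$$
Since $\theta\le1$, it follows that $\mathcal E\lesssim\tau\sqrt\theta+r$. Now use (9). ∎

### B.2 Theorem 3.3

**Construction.** We place a standard combination lock in front of a contextual bandit. There are $\ell$ chain states, $m=S-\ell-2\ge S/2$ contexts, and two absorbing states, *good* and *bad*. The good state pays $1$ per step, and all other rewards are zero. The expert always plays action $1$.

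An episode starts at the first chain state, or at a uniform context if $\ell=0$. In the chain, action $2$ always advances. Any other action advances with probability $q$ and otherwise leads to the bad state. Advancing from the last chain state leads to a uniform context. Choose $q\in[0,1)$ so that the behavior policy traverses the chain with probability
$$\big(\kappa^{-1}+(1-\kappa^{-1})q\big)^\ell=4/C_0 .$$
This is possible by the definition of $\ell$.

At context $i$, every action leads to one of the absorbing states. The probability of the good state is $1/8$ for action $1$, is $1/4+\delta$ for an action $a_i^*$, and is $1/4$ for the others. Here $0<\delta\le1/4$. Under the prior, the $a_i^*$ are independent and uniform on $\{2,\dots,A\}$.

**The oracle and its coverage.** At a reachable context and step, every other action is strictly better than action $1$ in every model. In the chain, action $2$ is then the unique best action in every model. Both tests therefore open all these pairs, and the oracle plays $2$ along the chain and then $a^*_i$.

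Whatever the step at which the oracle takes over, its state probabilities compare with those of the behavior policy as follows.

* At chain states and contexts, the ratio is at most $C_0/4$.
* At the good state, it is at most $(1/2)/(1/(2C_0))=C_0$.
* At the bad state, it is at most $1$ up to step $\ell+1$, and at most $2$ afterwards.

So $C=\bar C=C_0$ is valid.

**The regret.** Fix $i$ and the best actions at the other contexts. Let $\mathbb P_a$ be the law of the data when $a^*_i=a$, and let $\mathbb P_\circ$ be the law when no action at $i$ receives the extra $\delta$. An episode plays $a$ at $i$ with probability $p=4/(C_0m\kappa)$. Thus
$$\mathbb E_\circ\Big[\Big(\frac{d\mathbb P_a}{d\mathbb P_\circ}\Big)^2\Big]=\Big(1+\frac{16p\delta^2}3\Big)^T\le\sqrt{A-1}\qquad\text{for }\ \delta^2=\min\Big\{\frac1{16},\frac{3\log(A-1)}{32Tp}\Big\}.$$
Let $\hat a_i$ be the learner's action at $i$. By Cauchy–Schwarz, applied twice,
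$$\frac1{A-1}\sum_{a=2}^A\mathbb P_a(\hat a_i=a)\le\frac{(A-1)^{1/4}}{A-1}\sum_{a=2}^A\sqrt{\mathbb P_\circ(\hat a_i=a)}\le(A-1)^{-1/4}\le2^{-1/4}.$$
A wrong action loses at least $\delta(\tau-\ell-1)\ge\delta\tau/2$, and leaving the chain cannot help. The expected regret is therefore at least $(1-2^{-1/4})\delta\tau T/2$, which is the claimed bound.

For $\epsilon=0$, take $\ell=0$ and $\delta=1/4$. The data carry no information about the $a^*_i$, so the regret is of order $\tau T$. All null probabilities are $0$ or $1$, so Assumption 3.3 of [1] holds for $\alpha\in(0,1)$. ∎

### B.3 Theorem 4.1(b)

**The MDP.** There are $m$ chain states, decision states $u_1,\dots,u_m$, signal states $(j,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$, two relay states, and the absorbing good and bad states of Section B.2. The expert's action is $1$. Put $\delta^2=m^2A/(400T)$, and take $T$ large enough that $\delta\le1/2$.

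The episode starts at chain state $1$. Regardless of the action, chain state $i$ leads to $u_i$ with probability $1/(m-i+1)$, and otherwise to chain state $i+1$. Hence $u_i$ is reached at step $i+1$ with probability $1/m$. The remaining transitions are as follows.

* At $u_i$, each *coded* action $a\le m$ has an unknown vector $\phi_{ia}\in\{\pm1\}^m$. It leads to $(j,\sigma)$ with probability $(1+\delta\sigma\phi_{ia}(j))/(2m)$.
* At $u_i$, each *safe* action $a>m$ leads to the first relay with probability $1/2+\delta/4$, and otherwise to the second. The two relays lead to the good and the bad state, respectively.
* At a signal state, actions $a\le m$ lead to the bad state, and the others lead to the good state.

The behavior policy is uniform. Under any policy, the ratio of state probabilities to those of the behavior policy is $1$ at chain and decision states. It is at most $2(1+\delta)/(1-\delta)\le6$ at signal states, at most $2$ at relays, and at most $16/7$ at absorbing states. So $C=\bar C=6$ is valid.

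**The supervision.** We will choose vectors $v_i\in\{\pm1\}^m$ from the data. Close the pair $((j,\sigma),i+2)$ exactly when $\sigma\ne v_i(j)$, and leave all other pairs open. With the best permitted continuation, coded action $a$ at $u_i$ reaches the good state with probability
$$\frac12+\frac{\delta}{2m}\,v_i^\top\phi_{ia}.\tag{14}$$
Reaching the good state is worth at least $\tau-m-2\ge\tau/2$.

**The prior.** Let $\bar k=\lfloor m/100\rfloor$. Independently for each $(i,a)$ with $a\le m$, draw $k$ uniformly from $\{1,\dots,\bar k\}$, and then draw a list of $2^k$ independent uniform vectors in $\{\pm1\}^m$. The lists are known to the learner. Given the lists, the prior chooses each $\phi_{ia}$ independently and uniformly from its list. We bound the optimal Bayes regret on average over the lists, so the bound holds for some fixed choice of them.

The counts $N(u_i,a)$ are independent of the lists and of the model. For large $T$, they are all at most $2T/(mA)$ with probability at least $1/2$. Condition on such counts. The rows $(i,a)$ are then independent, and each has $N\delta^2\le m/200$, where $N$ is its count.

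Call a row *undecided* if some entry of its list has posterior probability in $[1/300,1/2]$. We claim that each row is undecided with probability at least $1/m$.

To prove this, let $\phi$ be the true vector of the row and $Y$ its $N$ observations. Put
$$\psi(\phi')=p(Y|\phi')/p(Y),\qquad p(Y)=2^{-m}\sum_{\phi'}p(Y|\phi'),\qquad\psi_0=\psi(\phi).$$
Without conditioning on the list, $\phi$ is uniform, and its law given $Y$ is $2^{-m}\psi$. We record three facts.

1. $\mathbb P(\psi_0<1/10)\le1/10$.
2. With probability at least $1/2$, $\ 2^{-m}\sum_{\phi'}\psi(\phi')I(\psi(\phi')\le\psi_0)\ge1/2$. Indeed, the left side is the conditional distribution function of $\psi_0$ given $Y$, evaluated at $\psi_0$.
3. $\mathbb P(\psi_0>100e^{m/200})\le1/10$. Indeed, let $p_\circ$ be the law of $Y$ when $\delta=0$. Then $\mathbb E[p(Y|\phi)/p_\circ(Y)]=(1+\delta^2)^N$ and $\mathbb E[p_\circ(Y)/p(Y)]=1$. So $\mathbb E\sqrt{\psi_0}\le e^{m/400}$ by Cauchy–Schwarz, and Markov's inequality applies.

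Thus, with probability at least $0.3$, we have $1/10\le\psi_0\le100e^{m/200}$ and the inequality in fact 2. On this event, for large $m$, some $k_0\in\{1,\dots,\bar k\}$ satisfies
$$32\psi_0\le2^{k_0}-1\le74\psi_0 .$$
The list size and the other entries are independent of $(\phi,Y)$, so $k=k_0$ with probability $1/\bar k$.

Suppose $k=k_0$, and let $\Sigma$ be the sum of $\psi$ over the other entries of the list. Its conditional mean is $2^{k_0}-1$, so $\Sigma\le296\psi_0$ with probability at least $3/4$. The part of $\Sigma$ coming from terms at most $\psi_0$ has mean $\omega\ge16\psi_0$ and variance at most $\psi_0\omega$. By Chebyshev's inequality, $\Sigma\ge8\psi_0$ with probability at least $3/4$.

When both bounds hold, the true entry has posterior probability $\psi_0/(\psi_0+\Sigma)\in[1/297,1/9]$. The row is therefore undecided with probability at least $0.15/\bar k\ge1/m$, which proves the claim.

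**The regret.** For each $i$, at least one of its $m$ rows is undecided with probability at least $1-e^{-1}$. Take the first such row $a$, and let $v_i$ be the first entry of its list with posterior probability in $[1/300,1/2]$. If there is no such row, let $v_i$ be the all-ones vector.

By Hoeffding's inequality and a union bound, all inner products between different entries of the lists at $u_i$ are at most $m/4$, except with probability $m^24^{\bar k}e^{-m/32}$. This tends to zero. For large $m$, this separation and an undecided row occur together with probability at least $1/2$. In that case (14) gives the following, conditionally on the lists and the data.

* With probability at least $1/300$, $\phi_{ia}=v_i$. Action $a$ then succeeds with probability $1/2+\delta/2$, and beats every other action by at least $\delta/4$.
* With probability at least $1/2$, $\phi_{ia}\ne v_i$. Action $a$ then succeeds with probability at most $1/2+\delta/8$, and trails the safe actions by at least $\delta/8$.

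Whatever a learner respecting the supervision plays at $u_i$, its posterior expected loss is thus at least $(\delta/1200)(\tau/2)$. In all other cases its loss is nonnegative. Averaging over $i$ gives
$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\tau T\delta\gtrsim\tau S\sqrt{AT}.\qquad∎$$

## C Proofs of the Supporting Lemmas

*Proof of Lemma A.1.* The supervision takes finitely many values $G$. Let $\mathcal B_G$ be the set of models $M$ whose optimal policy under $G$ is not covered in $M$. Given $D_T$, the model $M^*$ is independent of $\mathcal G$. Hence
$$0=\mathbb P(M^*\in\mathcal B_{\mathcal G})=\mathbb E\sum_G\mathbb P(\mathcal G=G|D_T)\,f(\mathcal B_G|D_T).$$
Almost surely, for each $G$, one of the two factors is zero. This shows that $f(\mathcal B_{\mathcal G}|D_T)=0$ almost surely. It also shows that $\mathbb P(\mathcal G=G,\,M_k\in\mathcal B_G|D_T)=0$, since this probability is at most the smaller of the two factors. ∎

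*Proof of Lemma A.2.* Let $\nu$ be the covered policy that defines $W^M$, so that $\rho^M(\nu)\le\rho^M(\mu)$. By (2) and (3), the positive part of $W^M_t-V^M_{\mu,t}$ has norm at most $\sqrt{\bar C}\rho^M(\mu)$. Exchanging $\mu$ and $\nu$, its negative part has norm at most $\sqrt{\bar C}\rho^M(\nu)$. Add the two bounds. ∎

*Proof of Lemma A.3.* The count $N_t(s)$ is binomial with mean $y=Tb^M_t(s)$. Except with probability $2e^{-L}$, it lies between $y-\sqrt{2yL}$ and $y+\sqrt{2yL}+2L/3$. This implies (R1) at $(s,t)$.

Fix $s$ with $n=n^M(s)\ge4\tau^2L$. The count $N(s,a)$ is a sum of independent variables in $[0,\tau]$, with total mean at least $2n$. By the Chernoff bound, (R2) fails at $(s,a)$ with probability at most $e^{-n/(4\tau)}\le e^{-L}$.

For the remaining conditions, generate the data from independent i.i.d. sequences of reward and next-state pairs, one sequence for each $(s,a)$. The $j$th visit to $(s,a)$ reads the $j$th entry of its sequence. Let $\bar\xi_j$ be the running means of centered i.i.d. variables bounded by $b$, with variance at most $v$. These means form a reverse martingale. Doob's inequality applied to their exponentials therefore gives Bernstein's inequality in maximal form:
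$$\mathbb P\Big(\sup_{j\ge n}|\bar\xi_j|\ge u\Big)\le2\exp\Big\{-\frac{nu^2}{2v+2bu/3}\Big\}.\tag{15}$$
Take $b=1$. It follows that each inequality in (R3) fails while (R2) holds with probability at most $2e^{-L}$.

Next apply (15) to $\xi=r+W^M_{t+1}(s')-J^M_{s,a}W^M_{t+1}$, where $(r,s')$ is an entry of the sequence for $(s,a)$. This is legitimate because $W^M$ does not depend on the data. We may take $b=\tau$ and $v=\sigma^2$, where $\sigma=\sigma^M_t(s,a)\ge1$. Put
$$\zeta_t(s,a)=n\sup_{j\ge n}\bar\xi_j^2/\sigma^2 .$$
For $0<y\le3L$, the choice $u=\sigma\sqrt{y/n}$ satisfies $\tau u\le\sigma\le\sigma^2$. Hence
$$\mathbb P(\zeta_t(s,a)\ge y)\le2e^{-3y/8}.\tag{16}$$
Under (R2) we have $z^M_t(s)\le\max_a\zeta_t(s,a)$, so (16) with $y=3L$ controls (R4). The total failure probability is at most
$$(2S\tau+3SA+2S^2A+2SA\tau)e^{-L}\le9S^2A\tau e^{-L}.$$

Finally, put $\bar\zeta=\min\{\zeta,3L\}$. Integrating (16) gives
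$$\mathbb Ee^{\bar\zeta_t(s,a)/4}\le1+\int_0^\infty\tfrac12e^{-y/8}\,dy=5 .$$
If $M$ is regular, then $z^M_t(s)\le\max_a\bar\zeta_t(s,a)$. By convexity in the weights $\lambda^M_t(s)$,
$$I(M\text{ is regular})\,e^{Z^M/4}\le\prod_{s:\,n^M(s)\ge4\tau^2L}\ \sum_t\lambda^M_t(s)\sum_ae^{\bar\zeta_t(s,a)/4}.$$
The factors depend on disjoint sets of sequences, so they are independent. Each has mean at most $5A$, and the product has mean at most $(5A)^S$. ∎
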